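# On the Worst-Case Cost of Causality of State Information at the Transmitters

Claude

*Autonomous unpublished manuscript*

*Abstract*— Suppose that all we know about a channel is its capacity $C'$ with noncausal state information at the transmitter. How small can its capacity $C$ with causal state information be? For single-user discrete memoryless channels with i.i.d. states, we show that $C\ge g(C')$, where $g$ is the Cramér rate function of the centered Gumbel distribution. Over all finite alphabets, this bound is best possible at every rate. In nats, the worst causal capacity is asymptotic to $3C'^2/\pi^2$ at low rates and equals $C'-\ln C'-1+\gamma+o(1)$ at high rates, where $\gamma$ is Euler's constant. We also bound the cost of causality, independently of the alphabets, for physically degraded broadcast and relay channels. In particular, their standard binning rates can be attained causally up to a logarithmic loss.

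## I. INTRODUCTION

Consider a channel $p(y|x,s)$ governed by an i.i.d. state that only the transmitter observes. If the states are revealed one at a time, the capacity is given by Shannon's formula [1],
$$C=\max I(T;Y), \tag{1}$$
where $T$ is a random map from states to inputs (a *strategy*), independent of $S$, and $X=T(S)$. If they are all revealed in advance, the capacity is [2], [3]
$$C'=\max_{p(u,x|s)}\,[I(U;Y)-I(U;S)], \tag{2}$$
and one may take $x=f(u,s)$.

Sigurjónsson and Kim [4] observed that (1) is just (2) with $U$ constrained to be independent of $S$. They extended (1) to several multiple user channels and closed by raising the cost of causality as a question. We ask for this cost in the worst case: which pairs $(C',C)$ can occur?

All logarithms below are natural. Let
$$\kappa(\beta)=\ln\Gamma(1-\beta)-\gamma\beta,\qquad g(r)=\max_{0\le\beta<1}\{\beta r-\kappa(\beta)\}. \tag{3}$$
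We prove that, up to closure, the possible pairs are exactly those with
$$g(C')\le C\le C'.$$
For example, one bit of noncausal capacity guarantees about $0.174$ bit of causal capacity, and no more.

Earlier bounds on $C'-C$ depend on the size of the state. Jafar [5] showed that the gap is at most $H(S)$. The closest result is due to Li and El Gamal [6, Sec. V], whose strong functional representation lemma bounds the gap by $\ln(1+I(U;S))+O(1)$, where $U$ attains (2). Li sharpened that lemma in [7] and obtained its optimal asymptotic overhead, $\ln I(U;S)+1-\gamma+o(1)$, in [8].

These bounds remain preferable when $I(U;S)$ is small, but $I(U;S)$ is not controlled by the capacity. For instance, if the transmitter chooses the output from a random pair of letters in an alphabet of size $K$, then $C'=\ln2$ while $I(U;S)=\ln(K/2)$. The earlier bounds therefore do not exclude a sequence of channels with $C'\to\infty$ and $C\to0$.

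Our strategies come from the Gumbel-max rule, which is the finite-alphabet form of the Poisson functional representation of [6]. Applying the same rule to the receiver's posterior is the idea of the Poisson matching lemma of Li and Anantharam [9]. We use the *value* of the receiver's maximum as a test statistic. The extremal channels are built from Poisson–Dirichlet partitions [10]. Their analysis adapts the invariance of the underlying Poisson process under independent random multipliers, which is familiar from spin glass theory [11], [12].

Section II proves the single-user result. Sections III and IV treat degraded broadcast and relay channels. Section V gives a more limited sum-rate bound for multiple access channels.

## II. SINGLE-USER CHANNELS

*Definition 1:* A channel with state is specified by finite sets $\mathcal X,\mathcal S,\mathcal Y$, a state pmf $p(s)$, and a transition law $p(y|x,s)$. The states are i.i.d., the channel is memoryless, and there is no input cost constraint. The same conventions apply in later sections.

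We first record some properties of $g$. The expansion $\kappa(\beta)=\sum_{k\ge2}\zeta(k)\beta^k/k$ shows that $\kappa'$ increases strictly from $0$ to $\infty$ on $[0,1)$. Thus $g(r)=0$ for $r\le0$, and for $r>0$ the unique maximizer in (3) solves $\kappa'(\beta)=r$. The function $g$ is convex, nondecreasing, and 1-Lipschitz, and
$$g(r)=\frac{3r^2}{\pi^2}+O(r^3)\qquad(r\downarrow0).$$

Write $\delta(r)=r-g(r)$, a nondecreasing function. We have $\kappa(\beta)=-\ln(1-\beta)-\beta+\eta(\beta)$, where
$$\eta(\beta)=\sum_{k\ge2}\frac{(\zeta(k)-1)\beta^k}{k}=\ln\Gamma(2-\beta)+(1-\gamma)\beta$$
increases from $0$ to $1-\gamma$. For $r\ge0$, the maximum of $\beta(1+r)+\ln(1-\beta)$ is $r-\ln(1+r)$. Hence
$$\ln(1+r)\le\delta(r)\le\ln(1+r)+1-\gamma. \tag{4}$$
As $r\to\infty$, the maximizer in (3) tends to $1$, so the upper bound is exact up to $o(1)$.

*Theorem 1:* Every channel with state satisfies $g(C')\le C\le C'$. Conversely, whenever $r\ge0$ and $g(r)\le c\le r$, there is a sequence of channels with state for which $(C',C)\to(r,c)$.

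We use two standard facts. First, a *Gumbel* variable has cdf $\exp(-e^{-z})$, mean $\gamma$, and moment generating function $\Gamma(1-\beta)$ for $\beta<1$. If $p$ is a pmf on a finite set and the $G_u$ are independent Gumbel variables, then
$$\max_u\{\ln p(u)+G_u\}\ \text{ is Gumbel, and the maximizer has pmf } p. \tag{5}$$
Second, the Donsker–Varadhan inequality states that, for $P$-integrable $F$,
$$D(P\|Q)\ge E_PF-\ln E_Qe^{F}. \tag{6}$$

*Proof of Theorem 1:* A causal code is also a noncausal code, so $C\le C'$. We prove the achievability of $g(C')$ and then construct the extremal channels.

*Achievability.* Let $p(u|s)$ and $x=f(u,s)$ attain (2). Draw independent Gumbel variables $G=(G_u)$, independently of $S$, and put
$$u_G(s)=\arg\max_u\{\ln p(u|s)+G_u\},\qquad T(s)=f(u_G(s),s).$$
Use the strategy $T$, and let $U=u_G(S)$. By (5), the triple $(S,U,Y)$ has the law that attains (2). Also by (5), $E[\ln p(U|S)+G_U]=\gamma$, that is,
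$$EG_U=\gamma+H(U|S). \tag{7}$$

Consider the statistic
$$M=\max_u\{\ln p(u|Y)+G_u\}.$$
Keeping only the term $u=U$ gives
$$EM\ge\gamma+H(U|S)-H(U|Y)=\gamma+C'.$$
Under the product of the laws of $G$ and $Y$, on the other hand, $M$ is Gumbel by (5). Thus (6) with $F=\beta M$ yields
$$I(G;Y)\ge\beta(\gamma+C')-\ln\Gamma(1-\beta)=\beta C'-\kappa(\beta).$$
Since $T$ is a function of $G$ and $G\to T\to Y$ is a Markov chain, $I(T;Y)=I(G;Y)$. Maximizing over $\beta$ proves $C\ge g(C')$.

We turn to the converse statement, beginning with the boundary $c=g(r)$ for $r>0$. Fix $\beta\in(0,1)$ with $\kappa'(\beta)=r$. In our channel the state is a list of random labels, and the transmitter points to one of them. The channel cuts the list into random blocks and outputs the block that contains the chosen label.

*Block Sizes.* Let $\tau_1<\tau_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, and set
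$$\xi_j=\tau_j^{-1/\beta},\qquad \Sigma_N=\sum_{j\le N}\xi_j,\qquad\Sigma=\sum_{j\ge1}\xi_j.$$
Campbell's formula [13] gives, for $\lambda\ge0$,
$$Ee^{-\lambda\Sigma}=\exp\Big(-\int_0^\infty(1-e^{-\lambda w^{-1/\beta}})\,dw\Big)=\exp\big(-\Gamma(1-\beta)\lambda^\beta\big).$$
If $Z$ is an independent unit exponential variable, the left side is $P(Z/\Sigma>\lambda)$. So $\Gamma(1-\beta)(Z/\Sigma)^\beta$ is also unit exponential. The logarithm of a unit exponential variable has mean $-\gamma$. It follows that $\ln\Sigma$ is integrable and $\beta E\ln\Sigma=\gamma+\kappa(\beta)$. Since $\ln\xi_1\le\ln\Sigma_N\uparrow\ln\Sigma$,
$$\lim_{N\to\infty}\beta E\ln\Sigma_N=\gamma+\kappa(\beta). \tag{8}$$

Fix $N$ and a large $L$. Let $\Theta$ be uniform on $[L,2L)$ and independent of the Poisson process. Define
$$m_j=\lceil e^{\Theta}\xi_j\rceil\quad(j\le N),\qquad m=m_1+\cdots+m_N,$$
and the event
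$$\mathcal E=\{\Theta+\ln\xi_j\in[L,2L)\text{ for all }j\le N\}.$$
For fixed $N$,
$$P(\mathcal E^c)\le E\min\Big\{1,\ \frac2L\max_{j\le N}|\ln\xi_j|\Big\}\longrightarrow0\qquad(L\to\infty). \tag{9}$$
On $\mathcal E$ we have $m\le\bar m:=N\lceil e^{2L}\rceil$. Choose an integer $K\ge e^L\bar m^2\ln\bar m$.

*The Channel.* Each channel use is generated as follows.

1) Draw $\Omega=(\Theta,\tau_1,\dots,\tau_N)$ from its law conditioned on $\mathcal E$.

2) Draw labels $A_1,\dots,A_m$ independently and uniformly from $\{1,\dots,K\}$. The state is the list $S=(A_1,\dots,A_m)$.

3) Partition the positions $\{1,\dots,m\}$ uniformly at random into numbered blocks of sizes $m_1,\dots,m_N$, independently of the labels given $\Omega$. Let $B_j$ be the multiset of labels in block $j$.

4) The input $x\in\{1,\dots,\bar m\}$ points to position $\min\{x,m\}$. If this position lies in block $J$, the output is $Y=B_J$.

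The transmitter sees only $S$. The variable $\Omega$ and the partition are channel noise, and $p(y|x,s)$ is obtained by averaging over them given $S=s$. The input, state, and output alphabets are finite. We write $P_{\mathcal E}$ and $E_{\mathcal E}$ for probability and expectation in this experiment.

Because the partition is uniform, every way of choosing the input from the state gives
$$P_{\mathcal E}(J=j\mid\Omega,S,X)=m_j/m. \tag{10}$$
In particular, the transmitter has no influence on the law of $(\Omega,J)$.

*Noncausal Capacity.* Given $S$, let $X$ be uniform on $\{1,\dots,m\}$, and let $U=A_X$. Given $\Omega$, the labels fail to be distinct with probability at most $\bar m^2/K$. Hence $H(U|S)\ge E_{\mathcal E}\ln m-e^{-L}$. Since $U$ belongs to the multiset $Y$, we also have $H(U|Y)\le E_{\mathcal E}\ln m_J$. On $\mathcal E$,
$$m\ge e^\Theta\Sigma_N,\qquad m_J\le(1+e^{-L})e^\Theta\xi_J.$$
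Therefore (2) gives
$$C'\ge E_{\mathcal E}\ln\Sigma_N-E_{\mathcal E}\ln\xi_J-2e^{-L}. \tag{11}$$

*Causal Capacity.* Let $\mu_k$ be the law of a multiset of $k$ independent uniform labels. Let $\pi$ be the pmf of the output size $m_J$, which by (10) is the same for all strategies. Put $q(y)=\pi(|y|)\mu_{|y|}(y)$. If $P_t$ is the output law under a fixed strategy $t$, then (1) implies
$$C\le\max_tD(P_t\|q).$$

Fix $t$. Define $\phi(y)=P_t(y)/q(y)$ when $\pi(|y|)>0$, and $\phi(y)=1$ otherwise. The laws $P_t$ and $q$ give the same distribution to the output size, so
$$\sum_y\mu_k(y)\phi(y)=1\quad\text{for every }k\ge1. \tag{12}$$
Let $\Lambda=\ln\max_{j\le N}\{\phi(B_j)/\tau_j\}$. Since $\ln\tau_J=-\beta\ln\xi_J$,
$$D(P_t\|q)=E_{\mathcal E}\ln\phi(B_J)\le E_{\mathcal E}\Lambda-\beta E_{\mathcal E}\ln\xi_J. \tag{13}$$
We claim that, with $G_0$ a Gumbel variable,
$$P_{\mathcal E}(\Lambda>z)\le P(G_0>z)/P(\mathcal E)\quad\text{for all real }z. \tag{14}$$

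To prove this, for $v\in[L,2L)$ let $\nu_v$ be the law of $\phi(B)$ when $B\sim\mu_{\lceil e^v\rceil}$. Extend $v\mapsto\nu_v$ to the real line with period $L$. By (12), each $\nu_v$ has mean one. By periodicity, the mixture $\bar\nu=E\nu_{\Theta+h}$ does not depend on the constant $h$, and it too has mean one.

Return to the full, unconditioned Poisson process. Attach to its points conditionally independent marks $F_j\sim\nu_{\Theta+\ln\xi_j}$, $j\ge1$. In the channel, the multisets $B_1,\dots,B_N$ are independent given $\Omega$, with laws $\mu_{m_1},\dots,\mu_{m_N}$. Consequently, conditioned on $\mathcal E$, the family $(\tau_j,F_j)_{j\le N}$ has the same law as $(\tau_j,\phi(B_j))_{j\le N}$.

By the marking theorem [13], given $\Theta$, the number of indices $j\ge1$ with $F_j>e^z\tau_j$ is Poisson with mean
$$\rho(\Theta)=\int_0^\infty\nu_{\Theta-(\ln w)/\beta}\big((e^zw,\infty)\big)\,dw.$$
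Averaging over $\Theta$ gives
$$E\rho(\Theta)=\int_0^\infty\bar\nu\big((e^zw,\infty)\big)\,dw=e^{-z}.$$
By Jensen's inequality, the probability that such an index exists is
$$1-Ee^{-\rho(\Theta)}\le1-\exp(-e^{-z})=P(G_0>z).$$
Restricting to $j\le N$ and conditioning on $\mathcal E$ proves (14).

Choose $z_L$ with $P(G_0>z_L)=P(\mathcal E)$. By (14), $\Lambda$ is stochastically dominated by $G_0$ conditioned on $\{G_0>z_L\}$. Thus $E_{\mathcal E}\Lambda\le\gamma_L:=E[G_0\mid G_0>z_L]$. This bound does not depend on $t$, and $\gamma_L\to\gamma$ by (9). From (13),
$$C\le\gamma_L-\beta E_{\mathcal E}\ln\xi_J. \tag{15}$$

*Passing to the Limit.* By (10), the term $E_{\mathcal E}\ln\xi_J$ is the same in (11) and (15). Eliminating it gives
$$C-\beta C'\le\gamma_L-\beta E_{\mathcal E}\ln\Sigma_N+2e^{-L}.$$
Let $L\to\infty$ and then $N\to\infty$. By (8), (9), and the integrability of $\ln\Sigma_N$, the right side tends to $-\kappa(\beta)$. We therefore have a sequence of channels along which
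$$g(C')\le C\le\beta C'-\kappa(\beta)+o(1).$$
The function $x\mapsto g(x)-\beta x+\kappa(\beta)$ is convex and nonnegative, and it vanishes only at $x=\kappa'(\beta)=r$. Hence $C'\to r$, and then $C\to g(r)$.

*Remaining Pairs.* Let $g(r)\le c\le r$. By continuity, there is $r_0\in[0,r]$ with $\delta(r_0)=r-c$. Take channels with $(C',C)\to(r_0,g(r_0))$, using a channel with constant output if $r_0=0$. In parallel with each, place a stateless channel $p(y_0|x_0)$ of capacity $r-r_0$.

Both capacities increase by exactly $r-r_0$. Indeed, separate coding attains this increase, and $I(U;Y,Y_0)\le I(U;Y)+I(X_0;Y_0)$ for every auxiliary variable in (1) or (2). The new pairs tend to $(r,\,r-\delta(r_0))=(r,c)$. ∎

Theorem 1 also applies to blocks of $\ell$ channel uses. A transmitter that sees the states $\ell-1$ steps ahead can therefore achieve
$$\frac{g(\ell C')}{\ell}\ \ge\ C'-\frac{\ln(1+\ell C')+1-\gamma}{\ell},$$
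whatever the alphabets are.

## III. DEGRADED BROADCAST CHANNELS

*Definition 2:* A physically degraded broadcast channel with state has transition law $p(y_1|x,s)p(y_2|y_1)$. The transmitter observes the state and sends an independent message to each receiver.

The causal capacity region [4], [14] consists of the pairs with
$$R_1\le I(U_1;Y_1|U_2),\qquad R_2\le I(U_2;Y_2), \tag{16}$$
where $(U_1,U_2)$ is independent of $S$ and $x=f(u_1,u_2,s)$. Steinberg's noncausal inner bound [14] consists of the nonnegative pairs with $R_1\le b$ and $R_2\le a$, where
$$a=I(V;Y_2)-I(V;S),\qquad b=I(U;Y_1|V)-I(U;S|V) \tag{17}$$
for some $p(u,v|s)$ and $x=f(u,v,s)$.

*Theorem 2:* Consider a physically degraded broadcast channel with state.

(a) If $(R_1',R_2')$ lies in Steinberg's noncausal inner bound, then the causal capacity region contains every nonnegative pair with
$$R_2\le g(R_2'),\qquad R_1+R_2\le g\big(R_2'+g(R_1')\big).$$
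In particular, the loss in $R_2$ is at most $\ln(1+R_2')+\frac12$, and the simultaneous loss in sum rate is at most $2\ln(1+R_1'+R_2')+1$.

(b) Suppose that $Y_1$ includes $S$. If $(R_1',R_2')$ lies in the noncausal *capacity region*, then $(R_1',g(R_2'))$ lies in the causal capacity region. The function $g$ cannot be replaced here by a larger one.

We need a two-layer version of the achievability argument.

*Lemma 1:* Fix $p(s)p(u,v|s)$ on finite sets. There are random maps $T:\mathcal S\to\mathcal V$ and $T':\mathcal V\times\mathcal S\to\mathcal U$, with $S,T,T'$ mutually independent, such that $V=T(S)$ and $U=T'(V,S)$ have the prescribed law. Moreover, for finite outputs generated by any $p(y_1,y_2|u,v,s)$, and with $a,b$ as in (17),
$$I(T;Y_2)\ge g(a), \tag{18}$$
$$I(T;Y_2)+I(T';Y_1,Y_2|T)\ge g(a+g(b)), \tag{19}$$
$$I(T';Y_1|T,S)=I(U;Y_1|V,S). \tag{20}$$

*Proof:* Conditional pmfs are defined arbitrarily on conditioning events of probability zero. Take independent Gumbel variables $G=(G_v)$ and $G'=(G'_{v,u})$, independent of $S$, and set
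$$T(s)=\arg\max_v\{\ln p(v|s)+G_v\},\qquad T'(v,s)=\arg\max_u\{\ln p(u|v,s)+G'_{v,u}\}.$$
By (5), the law of $(S,V,U)$ is as prescribed. The achievability argument of Theorem 1 gives (18). Given $(T,S)$, the variable $V$ is fixed, $U$ has pmf $p(u|V,S)$, and $Y_1$ depends on $T'$ only through $U$. This gives (20).

The outputs depend on the independent families $G$ and $G'$ only through $T$ and $T'$. Hence the left side of (19) equals
$$I(G;Y_2)+I(G';Y_1,Y_2|G)=D(P\|Q),$$
where $P$ is the law of $(G,G',Y_1,Y_2)$ and $Q=P_{G'}P_GP_{Y_2}P_{Y_1|G,Y_2}$.

For $\alpha,\beta\in[0,1)$, define
$$M_v=\max_u\{\ln p(u|v,Y_1)+G'_{v,u}\},\qquad M=\max_v\{\ln p(v|Y_2)+G_v+\alpha M_v\}.$$
As in (7), $EG_V=\gamma+H(V|S)$ and $EG'_{V,U}=\gamma+H(U|V,S)$. Keeping the terms $v=V$ and $u=U$, we obtain
$$E_PM\ge\gamma+a+\alpha(\gamma+b).$$

Under $Q$, the $M_v$ are independent Gumbel variables given $(G,Y_1,Y_2)$. Therefore $G$ is independent of $(Y_2,(M_v)_v)$, and each $M_v$ is Gumbel given $Y_2$. By (5) and Jensen's inequality,
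$$E_Qe^{\beta M}=\Gamma(1-\beta)\,E_Q\Big(\sum_vp(v|Y_2)e^{\alpha M_v}\Big)^{\beta}\le\Gamma(1-\beta)\,\Gamma(1-\alpha)^\beta. \tag{21}$$
Now (6) gives
$$D(P\|Q)\ge\beta\,[a+\alpha b-\kappa(\alpha)]-\kappa(\beta).$$
Maximizing over $\alpha$ and then $\beta$ proves (19). ∎

*Proof of Theorem 2:* (a) Take $U_2=T$ and $U_1=T'$ in (16). Receiver 1 can decode whatever receiver 2 can, so part of the second message may be reassigned to receiver 1. Thus all nonnegative pairs with
$$R_2\le I(T;Y_2),\qquad R_1+R_2\le I(T;Y_2)+I(T';Y_1|T)$$
are achievable. By degradedness, $I(T';Y_1|T)=I(T';Y_1,Y_2|T)$. The stated region follows from (18), (19), and the monotonicity of $g$. For $a,b\ge0$, the Lipschitz property gives
$$g(a+g(b))\ge g(a+b)-\delta(b)\ge a+b-2\delta(a+b). \tag{22}$$
The bounds on the losses now follow from (4).

(b) When receiver 1 knows the state, the noncausal capacity region [14] is given by
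$$R_1\le I(X;Y_1|V,S),\qquad R_2\le I(V;Y_2)-I(V;S)$$
over all $p(v,x|s)$. Apply Lemma 1 with $U=X$. Since $Y_1$ includes $S$, and $S$ is independent of $(T,T')$, identity (20) gives $I(T';Y_1|T)=I(X;Y_1|V,S)$. Together with (16) and (18), this proves achievability.

For sharpness, let $Y_2$ be the output of a channel from Theorem 1, let $Y_1=(Y_2,S)$, and take $R_1'=0$. For every $\epsilon>0$, that channel can be chosen with $C'\ge R_2'$ and $C\le g(R_2')+\epsilon$. ∎

## IV. PHYSICALLY DEGRADED RELAY CHANNELS

*Definition 3:* A physically degraded relay channel with state has transition law $p(y_1|x,x_1,s)p(y|y_1,x_1,s)$. The source sends $X$, and the relay sends $X_1$ on the basis of its past observations of $Y_1$. Both observe the state. In this section, $C$ and $C'$ are the capacities when both observe it causally and noncausally, respectively.

By [4, Theorem 2],
$$C=\max\min\{I(U,U_1;Y),\ I(U;Y_1|U_1,S)\}, \tag{23}$$
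where $(U,U_1)$ is independent of $S$, $x=f(u,s)$, and $x_1=f_1(u_1,s)$.

*Theorem 3:* Consider a physically degraded relay channel with state.

(a) If $C'>0$, then
$$C\ge\frac{C'g(C')}{C'+g(C')}.$$
As $C'\to0$, this bound is asymptotic to $3C'^2/\pi^2$, and the constant is best possible.

(b) For any $p(u,v|s)$, $x=f(u,v,s)$, and $x_1=f_1(v,s)$, let
$$R=\min\{I(U,V;Y)-I(U,V;S),\ I(U;Y_1|V,S)\}$$
be the rate expression for decode-and-forward with binning. If $R\ge0$, then
$$C\ge R-3\ln(1+R)-\tfrac32.$$

*Proof:* Let $C_1$ and $C_2$ be the separate maxima of the first and second terms in (23). Use the respective maximizers with probabilities $\lambda$ and $1-\lambda$, and include the time-sharing variable in $U$ and $U_1$. This gives $C\ge\min\{\lambda C_1,(1-\lambda)C_2\}$. Hence, whenever $C_1+C_2>0$,
$$C\ge\frac{C_1C_2}{C_1+C_2}. \tag{24}$$
Note that $C_1$ is the causal capacity of the single-user channel with input $(X,X_1)$ and output $Y$. If $C_1'$ is the noncausal capacity of that channel, Theorem 1 gives $C_1\ge g(C_1')$.

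(a) Consider a noncausal relay code with message $W$, and put $U_i=(W,Y^{i-1},S_{i+1}^n)$. The Gel'fand–Pinsker inequality [2],
$$I(W;Y^n)\le\sum_i[I(U_i;Y_i)-I(U_i;S_i)],$$
requires only that the states be i.i.d. and independent of $W$. The Markov chain $U_i\to(X_i,X_{1i},S_i)\to Y_i$ holds by memorylessness. Thus Fano's inequality gives $C'\le C_1'$, and so $C_1\ge g(C')$.

Next, $X_{1i}$ is a function of $(Y_1^{i-1},S^n)$. Therefore
$$\begin{aligned}I(W;Y^n)&\le I(W;Y^n,Y_1^n|S^n)\\&\le\sum_iI(X_i;Y_i,Y_{1i}|X_{1i},S_i)\\&=\sum_iI(X_i;Y_{1i}|X_{1i},S_i),\end{aligned}$$
where the last step uses degradedness. Each summand is at most $C_2$, by (20) with $V=X_1$ and $U=X$. Hence $C_2\ge C'$, and (24) proves the bound.

If the relay has a single input letter and $Y_1=Y$, the model reduces to an arbitrary single-user channel. Theorem 1 then shows that the constant $3/\pi^2$ cannot be increased.

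(b) Define $a$ and $b$ by (17), with both outputs replaced by $Y$, and put $d=I(U;Y_1|V,S)$. Then $R=\min\{a+b,d\}$. By degradedness,
$$b\le I(U;Y|V,S)\le d.$$
In (23), use $T$ as the relay's auxiliary variable and $(T,T')$ as the source's. Apply (19) to the destination's output and (20) to the relay's output. We obtain
$$C\ge\min\{g(a+g(b)),\,d\},\qquad C_2\ge d.$$

If $b\le R^2$, then $a+g(b)=a+b-\delta(b)\ge R-\delta(R^2)$. By the Lipschitz property and (4),
$$C\ge R-\delta(R)-\delta(R^2)\ge R-3\ln(1+R)-1.$$

If $b>R^2$, then $C_2>R^2$. Also $C_1\ge g(C_1')\ge g(R)$. By (24) and (4),
$$C\ge g(R)-\frac{g(R)^2}{C_2}\ge g(R)-1\ge R-\ln(1+R)-\tfrac32.$$
In either case the claimed bound holds. ∎

## V. MULTIPLE ACCESS CHANNELS

*Definition 4:* A multiple access channel with common state has transition law $p(y|x_1,x_2,s)$. Its two transmitters have independent messages and observe the same state.

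*Theorem 4:* Fix $p(u|s)p(v|s)$, $x_1=f_1(u,s)$, and $x_2=f_2(v,s)$. Suppose that the successive decoding rates
$$a=I(V;Y)-I(V;S),\qquad b=I(U;Y|V)-I(U;S|V)$$
are both nonnegative. Then the causal sum capacity is at least
$$g(a+g(b))\ \ge\ a+b-2\ln(1+a+b)-1.$$

*Proof:* Repeat the proof of (19) with $Y_1=Y_2=Y$, but use a single family $(G'_u)$ for all $v$. Since $p(u|v,s)=p(u|s)$, the map $T'$ now depends only on $s$. Thus $T'$ and $T$ define independent strategies for the two transmitters.

Take $Q=P_GP_{G'}P_Y$. The lower bound on $E_PM$ is unchanged. Under $Q$ the $M_v$ may now be dependent. However, $G$ is still independent of $(Y,(M_v)_v)$, and each $M_v$ is still Gumbel given $Y$. These are the only properties used in (21). Hence
$$I(T,T';Y)=D(P\|Q)\ge g(a+g(b)).$$
The sum rate $I(T,T';Y)$ is causally achievable by the inner bound of [4, Theorem 3]. The remaining inequality follows from (22) and (4). ∎

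## VI. CONCLUDING REMARKS

For a single user, the worst-case cost of causality at noncausal capacity $r$ is exactly $r-g(r)$. This is almost the whole capacity at low rates, but only a logarithmic part of it at high rates. The channels that approach this cost have growing alphabets, and we have not determined the worst case for fixed alphabet sizes.

The multiple user results are less complete. Theorems 2(b) and 3(a) compare causal and noncausal capacities. Theorems 2(a), 3(b), and 4 compare causal capacities with particular binning schemes, and we do not claim that their constants are optimal.
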